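# A Short Proof of the Insolubility Bound for Random NK Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao and Culberson proved that a random NK landscape in the fixed ratio model, with neighborhoods of size two, is asymptotically insoluble when the average number $z$ of zeros per local fitness function exceeds $2.837$. We give a short proof for every fixed $z>(27-7\sqrt5)/4=2.8368\ldots$. One depth-first search finds a chain of implications of linear length, and two further clauses make the chain contradictory. The proof also shows that the probability of solubility is exponentially small, and the only probabilistic theorem it quotes is the Azuma–Hoeffding inequality. We also shorten the proof that the uniform probability model with fixed neighborhood size is easy.

## 1. Introduction

An *NK landscape* (Kauffman, 1989) is a sum of $n$ local fitness functions of $n$ binary variables. Each local function reads its own variable and $k$ others. When the local functions take values in $\{0,1\}$, asking whether they can all equal 1 is a satisfiability problem, and one can look for a phase transition in random instances.

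Gao and Culberson (2002) studied this question in two random models. Their main result, Theorem 4.3 of their paper, concerns the fixed ratio model $N(n,2,z)$. For $z>2.837$, with probability tending to 1, an instance contains an unsatisfiable 2-SAT sub-problem and is therefore insoluble. The exact constant behind their calculation is
$$z_0=\frac{27-7\sqrt5}{4}.$$
Their proof applies the second moment method to a family of contradictory sub-formulas, in the tradition of Chvátal and Reed (1992). It requires counting the ways in which local functions can supply such a sub-formula, together with overlap estimates taken from work of Franco and Van Gelder. Choi, Jung, and Kim (2008) reproved the bound by branching process arguments, and their analysis develops the phase transition of a generalized random 2-SAT formula. They also showed that instances are soluble with positive probability for $z<z_0$, so the constant cannot be lowered.

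In this paper, we prove the bound directly in the NK model, with failure probability $e^{-\Omega(n)}$. We look only for a long chain of implications. Any clause joining two literals in the first half of a chain forces the whole second half to be true, so any clause joining the negations of two literals in the second half completes a contradiction. If the chain has linear length, a small reserve of local functions supplies both clauses.

The ingredients have precedents. The 2-SAT sub-problem is Gao and Culberson's. Finding a long path by depth-first search, and closing it with reserved randomness, comes from random graph theory (Ajtai, Komlós, & Szemerédi, 1981; Krivelevich & Sudakov, 2013). Verhoeven (1999) and Mossel and Sen (2010) explored implications in random 2-SAT. Mossel and Sen truncate the offspring and weight two types of literals by an eigenvector, as we do. Their argument needs a search from a given literal to survive, a second search from its complement, and repeated trials. A long chain may start anywhere, so our search simply restarts whenever it dies. We need no survival probability, no auxiliary random formula, and no enumeration of sub-formulas or their overlaps.

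Section 2 defines the models. Section 3 gives a short count for the uniform probability model. Section 4, which is independent of Section 3, proves the main theorem. Section 5 comments on the result.

## 2. NK Landscapes and the Two Random Models

Let $f(x)=\sum_{i=1}^n f_i(x_i,\Pi(x_i))$ for $x\in\{0,1\}^n$. The *local fitness function* $f_i$ has a *main variable* $x_i$, a *neighborhood* $\Pi(x_i)$ of $k$ other variables, and a *table* $\{0,1\}^{k+1}\to\{0,1\}$. The instance is *soluble* if $f(x)=n$ for some $x$. In both models, the neighborhoods are chosen uniformly, independently of each other and of the tables.

**Definition 2.1.** In the *uniform probability model* $\overline N(n,k,p)$, all table entries are independent, and each is 0 with probability $p$.

**Definition 2.2.** In the *fixed ratio model* $N(n,k,z)$, where $0\le z\le 2^{k+1}$, write $\alpha=z-\lfloor z\rfloor$. A uniformly chosen set of $\lfloor(1-\alpha)n\rfloor$ tables have $\lfloor z\rfloor$ zeros each, and the others have $\lfloor z\rfloor+1$. Given these numbers, the positions of the zeros are uniform and independent from table to table.

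Throughout, $k$ and $z$ are fixed and $n\to\infty$. We use the following form of the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967). If $X_1,\dots,X_m$ are adapted to a filtration $(\mathcal F_t)$, with $|X_t|\le M$ and $E[X_t\mid\mathcal F_{t-1}]\ge2\gamma>0$, then
$$\Pr\{X_1+\dots+X_m<\gamma m\}\le \exp\left(-\frac{\gamma^2m}{8M^2}\right).\tag{2.1}$$

## 3. Analysis of the Uniform Probability Model

The next result is Theorem 3.1 of Gao and Culberson (2002), without their assumption that $p(n)n^{1/2^{k+1}}$ has a limit. The algorithm is theirs.

**Theorem 3.1.** *For fixed $k\ge1$ and any $p=p(n)$, a linear time algorithm decides an instance of $\overline N(n,k,p)$ with probability tending to 1.*

*Proof:* Put $K=2^{k+1}$. If some table is identically zero, answer "insoluble". Otherwise, discard the functions that have no zero, and split the rest into connected components, two functions being adjacent if they share a variable. If every component has at most $K+1$ functions, solve each by exhaustive search. If not, give up.

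If $p\ge n^{-1/(K+1)}$, the probability that no table is identically zero is $(1-p^K)^n\le\exp(-n^{1/(K+1)})$.

Suppose $p<n^{-1/(K+1)}$, and let $s=K+2$. If the algorithm gives up, there is a connected set of $s$ functions, each having a zero. These involve at most $sk+1$ variables. There are $O(n^{sk+1})$ ways to choose a set of $sk+1$ variables and $s$ main variables within it. The $s$ neighborhoods lie in that set with probability $O(n^{-sk})$, and the $s$ tables all have a zero with probability at most $(Kp)^s$. The failure probability is therefore $O(np^s)=O(n^{-1/(K+1)})$. $\square$

## 4. Analysis of the Fixed Ratio Model

From now on $k=2$. After defining the 2-SAT sub-problem, we proceed in two steps: we find a long chain in it, and then close the chain.

### 4.1 The 2-SAT Sub-problem

A clause on two of the three variables of $f_i$ is falsified by two entries of its table. We say that $f_i$ *implies* the clause if both entries are zero. Let $\Psi$ be the conjunction of all 2-clauses implied by the individual functions $f_i$. Every solution of the landscape satisfies $\Psi$.

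We write $u\to v$ for the clause $\bar u\vee v$. A *chain* is a sequence of clauses $\ell_1\to\ell_2\to\dots\to\ell_h$ in which the literals $\ell_1,\dots,\ell_h$ are on distinct variables.

Two prescribed entries are both zero with probability $1/\binom82=1/28$ in a table with two zeros, and $6/\binom83=3/28$ in a table with three. For $2\le z\le3$, averaging with weights $3-z$ and $z-2$ gives
$$r=\frac{2z-3}{28}.$$
Let $\phi=(1+\sqrt5)/2$, so that $\phi^2=\phi+1$, and put $\lambda=4r\phi^2$. Then
$$\lambda>1\iff \frac{2z-3}{7}>\frac{3-\sqrt5}{2}\iff z>z_0.\tag{4.1}$$

### 4.2 A Long Chain of Implications

**Lemma 4.1.** *Let $z_0<z\le3$. There is $\delta>0$ such that, with probability $1-e^{-\Omega(n)}$, the functions $f_j$ with $j>\delta n$ imply a chain of at least $\delta n$ literals, all on variables $x_j$ with $j>\delta n$.*

*Proof:* Let $d$ be a large constant integer, chosen below, and let $m=\lfloor n/d^2\rfloor$. In this proof the constants in $O(\cdot)$ are absolute, and $n$ is large in terms of $d$.

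**The search.** Initially $x_1,\dots,x_m$ are *used*, the other variables are *fresh*, and we have an empty stack of literals. We perform $m$ rounds, each consisting of three steps.

1. If the stack is empty, mark the first fresh variable as used and push it as a positive literal. Then, in either case, pop the top literal $\ell$. Let $x_i$ be its variable.
2. If $f_i$ has not been opened, open it.
3. For $j=1,\dots,n$, if $x_j$ is currently fresh, *test* whether $x_i\in\Pi(x_j)$, and if so open $f_j$. Stop early if $d$ tests have succeeded.

To *open* a function, reveal its neighborhood and table, and treat each of its fresh variables $y$ as follows. Mark $y$ as used. If the function implies $\ell\to u$ for some $u\in\{y,\bar y\}$, push $u$ and call it a *child* of $\ell$. At most one of $y,\bar y$ qualifies, since both would require four zeros.

A round opens at most $d+1$ functions, creates at most $2d+2$ children, and uses at most $2d+3$ variables. So at most $(2d+4)m=O(n/d)$ variables are ever used, and $O(n/d)$ functions are opened. The pushed literals are on distinct variables. These variables, and all opened functions, have indices greater than $m$.

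**The weights.** Give a literal on $x_j$ weight $\phi$ if $f_j$ is unopened, and weight 1 otherwise. This weight cannot change while the literal is on the stack, because step 3 skips used variables. The function of a fresh variable is always unopened. Hence a child on the main variable of the function being opened has weight 1, and a child on one of its neighbors has weight $\phi$.

**The drift.** At any moment, condition on everything revealed so far. For an unopened $f_j$ that has not passed a test, $\Pi(x_j)$ is uniform among the pairs that avoid $x_j$ and the at most $m$ variables for which it has failed a test. The table of an unopened function is independent of its neighborhood, and its zeros are uniformly placed. Since only $O(n/d)$ tables have been seen, it has three zeros with probability $z-2+O(1/d)$. This has two consequences.

(a) Each test succeeds with conditional probability at least $2/n$, since no test is repeated.

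(b) When a function is about to be opened, its two variables other than $x_i$ are both fresh with probability $1-O(1/d)$. Given its neighborhood, it implies any prescribed 2-clause on its variables with probability $r+O(1/d)$. So each of these two variables yields a child with probability at least $2r-O(1/d)$.

Unless it stops at $d$ successes, step 3 makes at least $n-(2d+4)m$ tests. By (a), its number of successes stochastically dominates $\min(B,d)$, where $B$ is binomial with parameters $n-(2d+4)m$ and $2/n$. Since $\min(B,d)\ge B-B^2/d$ and $E[B^2]\le6$, the expected number of successes is at least $2-O(1/d)$. Applying (b) at each success, step 3 pushes expected weight at least
$$2\cdot 2r(1+\phi)-O(1/d)=\lambda-O(1/d).$$
Step 2 opens a function exactly when $\ell$ has weight $\phi$. By (b), it then pushes expected weight at least
$$2r(\phi+\phi)-O(1/d)=\lambda(\phi-1)-O(1/d).$$
Thus a literal of either weight $w\in\{1,\phi\}$ is replaced by children of expected total weight at least $\lambda w-O(1/d)$.

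Let $X_t$ be the total weight of the children in round $t$ minus the weight of the popped literal. Put $\gamma=(\lambda-1)/4$, which is positive by (4.1). Fix $d$ so large that
$$E[X_t\mid\text{earlier rounds}]\ge\lambda-1-O(1/d)\ge2\gamma.$$
We have $|X_t|\le(2d+2)\phi$. The restarts in step 1 only add weight, so the final stack has weight at least $X_1+\dots+X_m$. By (2.1), with probability $1-e^{-\Omega(n)}$ it holds at least $\gamma m/\phi$ literals.

**The chain.** Let $\ell^*$ be the last literal popped. Together with its ancestors, it forms a chain. We claim that this chain contains the parent $v$ of every literal $u$ in the final stack. Just after the round that popped $v$, everything above $u$ was a child of $v$. Each later round replaced a literal above $u$ by its children. So $\ell^*$ is $v$ or a descendant of $v$, as claimed.

Each literal has at most $2d+2$ children, so the chain has at least $\gamma m/((2d+2)\phi)$ literals. For a small enough constant $\delta>0$, both this number and $m$ are at least $\delta n$. $\square$

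### 4.3 The Upper Bound $z_0$

**Theorem 4.1.** *Fix $z$ with $z_0<z\le8$. With probability $1-e^{-\Omega(n)}$, the 2-SAT sub-problem $\Psi$ of $N(n,2,z)$ is unsatisfiable. In that event the instance is insoluble, and this can be certified in linear time. In particular, this holds whenever $2.837<z\le 8$.*

*Proof:* If $z>3$, keep three uniformly chosen zeros in each table and change the others to ones. This produces $N(n,2,3)$ and can only remove clauses from $\Psi$. So we may assume $z\le3$.

Take $\delta$ from Lemma 4.1 and put $L=\lfloor\delta n/2\rfloor$. Condition on the functions $f_j$ with $j>\delta n$, and on the number of zeros in every table. Except with probability $e^{-\Omega(n)}$, we can fix a chain $\ell_1\to\dots\to\ell_{2L}$ as in the lemma.

The remaining $\lfloor\delta n\rfloor$ functions are conditionally independent. With probability at least
$$q=\frac1{28}\binom L2\Big/\binom{n-1}2=\Omega(1),$$
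any one of them implies, on its two neighbors, a clause $\ell_a\vee\ell_b$ with $a<b\le L$. The same bound holds for a clause $\bar\ell_{a'}\vee\bar\ell_{b'}$ with $L<a'<b'\le 2L$. So $\Psi$ contains clauses of both kinds, except with probability at most $2(1-q)^{\lfloor\delta n\rfloor}=e^{-\Omega(n)}$.

The first clause and the chain force $\ell_{L+1},\dots,\ell_{2L}$ to be true, which falsifies the second clause. Hence $\Psi$ is unsatisfiable.

Finally, $\Psi$ has at most $12n$ clauses, which can be read from the tables, and 2-SAT is decidable in linear time (Aspvall, Plass, & Tarjan, 1979). $\square$

## 5. Implications and Conclusions

The proof shows where the $\sqrt5$ in $z_0$ comes from. A literal either still has its own local function available, or has spent that function in being reached. In the limit, the mean numbers of children of these two kinds form the matrix
$$4r\begin{pmatrix}2&1\\1&1\end{pmatrix}.$$
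Our weights $(\phi,1)$ are its positive eigenvector, and $\lambda$ is the corresponding eigenvalue.

The order of the exponent in Theorem 4.1 is best possible for $z_0<z\le7$, since any fixed assignment is then a solution with probability at least $8^{-n}$. Our argument concerns only the range above $z_0$. For the range below it, see Choi et al. (2008).
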